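\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{dsfont}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Random density matrices: An elementary derivation of the mean root fidelity and the mean square Bures distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bures distance between two quantum states is determined by their root fidelity. Laha, Aggarwal, and Kumar computed the mean root fidelity exactly for a fixed and a random density matrix, and for two independent random density matrices, each random state being induced by an environment at least as large as the system. They started from known eigenvalue densities of correlated Wishart matrices and of products of Wishart matrices. We derive both formulas from two elementary Gaussian averages. One writes a fractional power trace as a sum of nonnegative terms. The other shows that averaging over a random state multiplies each term by a constant. No eigenvalue density, unitary group integral, orthogonal polynomial, or Schur function is used. The fixed state is arbitrary, although the determinantal form of the answer requires, as before, distinct nonzero eigenvalues. Under that condition, and in dimension at least two, the spectral densities of the two matrix products follow as consequences.
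\end{abstract}

\maketitle

\section{Introduction}

Many questions in quantum information theory ask how well two states can be told apart. A standard measure for density matrices $\rho_1$ and $\rho_2$ is the Bures distance~\cite{B1969,U1976},
\begin{equation}
d_B(\rho_1,\rho_2)=\sqrt{2-2\sqrt{\mathcal F(\rho_1,\rho_2)}},
\end{equation}
which is built from the root fidelity
\begin{equation}
\sqrt{\mathcal F(\rho_1,\rho_2)}=\tr\sqrt{\sqrt{\rho_1}\rho_2\sqrt{\rho_1}}.
\end{equation}
Random states supply benchmark values for this distance. Since its mean square is
\begin{equation}
\label{DB}
D_B^2=2-2\langle\sqrt{\mathcal F}\,\rangle,
\end{equation}
the task is to average the trace of a matrix square root.

For the Hilbert-Schmidt measures induced by partial tracing~\cite{ZS2001}, \.Zyczkowski and Sommers gave explicit answers in dimensions two and three~\cite{ZS2005}. Laha, Aggarwal, and Kumar~\cite{LAK2021} found closed formulas in every dimension, both for a fixed and a random state and for two random states. See Refs.~\cite{LK2023,F2025} for an extension and a review. Their derivation takes as input the eigenvalue density of a semicorrelated Wishart matrix~\cite{SMM2006} and the Meijer G-function density of a product of Wishart matrices~\cite{AIK2013}. These rest on joint eigenvalue densities, obtained through integrals of Harish-Chandra--Itzykson--Zuber type, and the second also on biorthogonal functions.

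There are other routes to such averages. The closest to ours is that of Tucci and Vega~\cite{TV2009}, who treated a fixed matrix and a square Gaussian matrix. They expand integer power traces in hook Schur polynomials, quote the Gaussian integral of a Schur polynomial~\cite{M1995}, and reach other functions by polynomial approximation. Schur averages also give the power traces of a single random state~\cite{FN2026}. The semicorrelated density can be obtained by supersymmetry~\cite{RKGZ2012}, and matrix products can be handled with the spherical transform and the Gelfand-Naimark integral~\cite{KK2019}. In each case a substantial part of the work is done by a general integration theorem.

In this work we prove the two formulas of Ref.~\cite{LAK2021}, Eqs.~\eqref{mrf1} and \eqref{mrf2} below, without any such theorem. The proof consists of one Gram-Schmidt orthogonalization and one Cauchy-Binet expansion, together with Euler's gamma and beta integrals. For two random states, the final sum then appears term by term. For a fixed state with distinct nonzero eigenvalues, a partial fraction expansion gives the determinantal form. The Gram-Schmidt step is classical. Our contribution is a direct Gaussian proof of the trace decomposition in Eq.~\eqref{trace}, which makes that step sufficient.

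Section~\ref{SecMain} contains the complete proof of both formulas. Section~\ref{SecDens} deduces the spectral densities, and Sec.~\ref{SecSum} concludes. The two Appendices match some of our expressions with the forms printed in Ref.~\cite{LAK2021} and are not needed for the two main formulas.

\section{Mean root fidelity and mean square Bures distance from Gaussian averages}
\label{SecMain}

We call a matrix \emph{Gaussian} if its entries are independent complex variables with density $\pi^{-1}e^{-|z|^2}$. Its distribution is invariant under left and right multiplication by unitary matrices. The squared length of a Gaussian vector in $\mathbb C^d$ is a Gamma$(d)$ variable. Its moment of order $\beta>-d$ is the Pochhammer symbol $(d)_\beta=\Gamma(d+\beta)/\Gamma(d)$.

Let $n\le m$. A uniformly random pure state in $\mathbb C^n\otimes\mathbb C^m$ is a normalized Gaussian vector, so its reduced density matrix is
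\begin{equation}
\label{rho}
\rho=\frac{W}{\tr W},\qquad W=Z^\dagger Z,
\end{equation}
with $Z$ an $m\times n$ Gaussian matrix. This is the ensemble of Refs.~\cite{ZS2001,LAK2021}. The length and direction of a Gaussian vector are independent, so $\tr W$ is a Gamma$(nm)$ variable independent of $\rho$.

We fix $0<s<1$; the root fidelity corresponds to $s=1/2$. With $\kappa=\Gamma(1-s)\Gamma(1+s)$, the beta integral gives
\begin{equation}
\label{beta}
u^s=\frac1\kappa\int_0^\infty\frac{u}{(1+yu)^2}\,y^{-s}dy,\qquad u\ge0.
\end{equation}
For a positive semidefinite $k\times k$ matrix $A$, let
\begin{equation}
q(A)=(A_{11})^{s-k}\det A,
\end{equation}
with $q(A)=0$ if $A_{11}=0$. This function is homogeneous of degree $s$. For a positive semidefinite $n\times n$ matrix $M$ and $1\le k\le n$, define
\begin{equation}
\label{phi}
\phi_k(M)=\frac{(k)_{-s}}{\kappa}\,\big\langle q(X^\dagger MX)\big\rangle,
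\end{equation}
where the average is over an auxiliary $n\times k$ Gaussian matrix $X$. We need two properties of these functions. Averages and integrals are interchanged below only for nonnegative integrands.

\medskip\noindent
\emph{Averaging over $\rho$ rescales each $\phi_k$}:
Let $Y$ be an $m\times k$ Gaussian matrix. By Gram-Schmidt orthogonalization, $\det(Y^\dagger Y)=d_1\cdots d_k$, where $d_j$ is the squared distance of column $j$ from the span of the earlier columns. Given those columns, $d_j$ is a Gamma$(m-j+1)$ variable, so the $d_j$ are independent. Since $(Y^\dagger Y)_{11}=d_1$,
\begin{equation}
\label{bartlett}
\langle q(Y^\dagger Y)\rangle=(m)_{s-k+1}\prod_{j=2}^k(m-j+1)=(m-k+1)_s.
\end{equation}

Now let $B$ be a fixed $n\times k$ matrix. Write $B=UR$, with $U^\dagger U=\mathds 1_k$ and $R$ upper triangular. Triangularity gives $(R^\dagger AR)_{11}=|R_{11}|^2A_{11}$, and hence $q(R^\dagger AR)=q(A)\,q(R^\dagger R)$. The matrix $Y=ZU$ is Gaussian, $B^\dagger WB=R^\dagger Y^\dagger YR$, and $R^\dagger R=B^\dagger B$. Therefore
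\begin{equation}
\langle q(B^\dagger WB)\rangle=(m-k+1)_s\,q(B^\dagger B).
\end{equation}
By homogeneity and the independence of $\tr W$ and $\rho$, the left side equals $(nm)_s\langle q(B^\dagger\rho B)\rangle$. Taking $B=\sqrt M X$ and averaging over $X$, we obtain
\begin{equation}
\label{eigen}
\big\langle\phi_k(\sqrt M\rho\sqrt M)\big\rangle=\frac{(m-k+1)_s}{(nm)_s}\,\phi_k(M).
\end{equation}

\medskip\noindent
\emph{The $\phi_k$ add up to $\tr M^s$}:
By the unitary invariance of $X$, we may take $M=\mathrm{diag}(u_1,\dots,u_n)$. Let $x$ be the first column of $X$. Writing $(x^\dagger Mx)^{s-k}$ as a gamma integral, we have
\begin{equation}
\label{phiint}
\phi_k(M)=\frac1\kappa\int_0^\infty\frac{y^{k-1-s}}{(k-1)!}
\big\langle e^{-yx^\dagger Mx}\det(X^\dagger MX)\big\rangle dy.
\end{equation}
The Cauchy-Binet formula gives
\begin{equation}
\det(X^\dagger MX)=\sum_{|S|=k}|\det X_S|^2\prod_{l\in S}u_l,
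\end{equation}
where $X_S$ consists of the rows labeled by $S\subseteq\{1,\dots,n\}$.

Let $\langle\cdot\rangle'$ denote the average with $x$ held fixed. Any two of the $k!$ terms of $\det X_S$ use different entries of some column other than the first, so they are orthogonal under this average. Thus $\langle|\det X_S|^2\rangle'=(k-1)!\sum_{j\in S}|x_j|^2$, and
\begin{equation}
\frac{\langle\det(X^\dagger MX)\rangle'}{(k-1)!}
=[t^{k-1}]\sum_{j=1}^nu_j|x_j|^2\prod_{l\ne j}(1+tu_l),
\end{equation}
where $[t^{k-1}]$ extracts a coefficient. The $|x_l|^2$ are independent unit exponential variables, so
\begin{equation}
\big\langle|x_j|^2e^{-yx^\dagger Mx}\big\rangle=\frac1{(1+yu_j)^2}\prod_{l\ne j}\frac1{1+yu_l}.
\end{equation}
Inserting the last two equations in Eq.~\eqref{phiint} gives
\begin{align}
\nonumber
&\sum_{k=1}^nt^{k-1}\phi_k(M)\\
\label{gen}
&\quad=\frac1\kappa\int_0^\infty\bigg[\sum_{j=1}^n\frac{u_j}{(1+yu_j)^2}\prod_{l\ne j}\frac{1+tyu_l}{1+yu_l}\bigg]y^{-s}dy.
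\end{align}
At $t=1$ every product equals one, and Eq.~\eqref{beta} yields
\begin{equation}
\label{trace}
\tr M^s=\sum_{k=1}^n\phi_k(M).
\end{equation}

\medskip
The objects used here have well-known origins. The function $q$ is a special case of the generalized power function~\cite{FK1994}, and Eq.~\eqref{bartlett} is the Bartlett decomposition argument for complex Wishart matrices~\cite{G1963}. Up to normalization the $\phi_k$ are spherical functions, and Eq.~\eqref{eigen} is a case of the factorization used in Ref.~\cite{KK2019}. Equation~\eqref{trace} is the fractional counterpart of the hook expansion used in Ref.~\cite{TV2009}. None of this theory is assumed in the proof.

\subsection{A fixed density matrix $\sigma$ and a random density matrix $\rho$}

\subsubsection{Spectral moments of $\tau=\sqrt\sigma\rho\sqrt\sigma$}

For every density matrix $\sigma$, Eqs.~\eqref{trace} and \eqref{eigen} give
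\begin{equation}
\label{mom1}
\langle\tr\tau^s\rangle=\sum_{k=1}^n\frac{(m-k+1)_s}{(nm)_s}\,\phi_k(\sigma),
\end{equation}
where $\phi_k(\sigma)$ is read off from the single integral in Eq.~\eqref{gen}.

Suppose now that $\sigma$ has distinct nonzero eigenvalues $u_j=1/a_j$. Let $L_j(z)=\prod_{l\ne j}(a_l-z)/(a_l-a_j)$ be the Lagrange polynomials for the nodes $a_j$. Partial fractions in $y$ give
\begin{equation}
\prod_{l=1}^n\frac{a_l+ty}{a_l+y}=t^n+(1-t)\sum_{j=1}^n\frac{a_jL_j(ta_j)}{a_j+y}.
\end{equation}
For $t\neq1$, differentiate in $y$ and divide by $t-1$. The left side becomes the square bracket in Eq.~\eqref{gen}, and the right side becomes $\sum_jL_j(ta_j)\,u_j/(1+yu_j)^2$. Equation~\eqref{beta} then gives the polynomial identity
\begin{equation}
\sum_{k=1}^nt^{k-1}\phi_k(\sigma)=\sum_{j=1}^na_j^{-s}L_j(ta_j).
\end{equation}
Hence $\phi_k(\sigma)$ is the coefficient of $z^{k-1}$ in $\sum_ja_j^{k-1-s}L_j(z)$. This is the polynomial of degree less than $n$ that takes the value $a_j^{k-1-s}$ at each $a_j$, so Cramer's rule gives
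\begin{equation}
\label{cramer}
\phi_k(\sigma)=\frac{V_k\big[a_j^{k-1-s}\big]}{\prod_{r>l}(a_r-a_l)}.
\end{equation}
Here $V_k[f_j]$ denotes the Vandermonde determinant $\det[a_j^{l-1}]_{j,l=1}^n$ with its $k$th column replaced by $(f_1,\dots,f_n)^T$.

\subsubsection{Mean root fidelity and mean square Bures distance}

Setting $s=1/2$ in Eqs.~\eqref{mom1} and \eqref{cramer}, we obtain, for $n\le m$ and $\sigma$ with distinct nonzero eigenvalues $1/a_j$,
\begin{equation}
\label{mrf1}
\langle\sqrt{\mathcal F}\,\rangle=\frac{\sum_{k=1}^n(m-k+1)_{1/2}\,V_k\big[a_j^{k-3/2}\big]}{(nm)_{1/2}\,\prod_{r>l}(a_r-a_l)}.
\end{equation}
This is the first main formula of Ref.~\cite{LAK2021}, Eqs.~(26) and (27) there. Equation~\eqref{DB} converts it into $D_B^2(\rho,\sigma)$.

Repeated or zero eigenvalues are covered directly by Eqs.~\eqref{mom1} and \eqref{gen}. One may also take limits in Eq.~\eqref{mrf1}, since the root fidelity is bounded and continuous. The two extreme cases need no further integration.

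\medskip\noindent
\emph{Pure state $\sigma$}:
The matrix $X^\dagger\sigma X$ has rank at most one, so $\phi_k(\sigma)=0$ for $k\ge2$. Equation~\eqref{trace} then forces $\phi_1(\sigma)=1$. The only nonzero eigenvalue of $\tau$ is $\mathcal F$, and therefore
\begin{equation}
\label{pure}
\langle\mathcal F^s\rangle=\frac{(m)_s}{(nm)_s},\qquad
\langle\sqrt{\mathcal F}\,\rangle=\frac{(m)_{1/2}}{(nm)_{1/2}}.
\end{equation}

\medskip\noindent
\emph{Maximally mixed state $\sigma$}:
Equation~\eqref{bartlett}, with $X$ in place of $Y$, gives
\begin{equation}
\label{phiI}
\phi_k(\mathds 1_n)=\frac{(k)_{-s}(n-k+1)_s}{\kappa}
=\frac{(1-s)_{k-1}(1+s)_{n-k}}{(k-1)!\,(n-k)!}.
\end{equation}
At $s=1/2$ we have $\kappa=\pi/2$. By homogeneity, Eq.~\eqref{mom1} for $\sigma=\mathds 1_n/n$ becomes
\begin{equation}
\label{mixed}
\langle\sqrt{\mathcal F}\,\rangle=\frac2\pi\sum_{k=1}^n\frac{(k)_{-1/2}(n-k+1)_{1/2}(m-k+1)_{1/2}}{\sqrt n\,(nm)_{1/2}}.
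\end{equation}
Appendix~\ref{AppA} rewrites this as the binomial sum given in Ref.~\cite{LAK2021}.

\subsection{Two random density matrices}

\subsubsection{Spectral moments of $\chi=\sqrt{\rho_1}\rho_2\sqrt{\rho_1}$}

Let $\rho_1$ and $\rho_2$ be independent and distributed as in Eq.~\eqref{rho}, with parameters $m_1,m_2\ge n$. We expand $\tr\chi^s$ by Eq.~\eqref{trace} and apply Eq.~\eqref{eigen} twice: first to $\rho_2$ with $M=\rho_1$, and then to $\rho_1$ with $M=\mathds 1_n$. This gives
\begin{equation}
\label{mom2}
\langle\tr\chi^s\rangle=\sum_{k=1}^n\frac{(m_1-k+1)_s}{(nm_1)_s}\frac{(m_2-k+1)_s}{(nm_2)_s}\,\phi_k(\mathds 1_n),
\end{equation}
with $\phi_k(\mathds 1_n)$ as in Eq.~\eqref{phiI}.

\subsubsection{Mean root fidelity and mean square Bures distance}

Put $s=1/2$ and $v_r=m_r-n$, and replace $k$ by $n-k+1$. For all $m_1,m_2\ge n$, we obtain
\begin{align}
\nonumber
&\langle\sqrt{\mathcal F}\,\rangle=\frac{2}{\pi\,(nm_1)_{1/2}(nm_2)_{1/2}}\\
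\label{mrf2}
&\ \times\sum_{k=1}^n(n-k+1)_{-1/2}(k)_{1/2}(k+v_1)_{1/2}(k+v_2)_{1/2}.
\end{align}
This is the second main formula of Ref.~\cite{LAK2021}, in the form recorded in Ref.~\cite{F2025}. It agrees term by term with Eq.~(37) of Ref.~\cite{LAK2021}, because the reflection formula gives
\begin{equation}
\frac{(n-k+1)_{-1/2}}{\pi}=\frac{(-1)^{n-k}}{\Gamma(n-k+1)\,\Gamma(k-n+1/2)}.
\end{equation}
Equation~\eqref{DB} now gives $D_B^2(\rho_1,\rho_2)$.

\section{Spectral densities}
\label{SecDens}

The spectral densities were intermediate steps in Ref.~\cite{LAK2021}. We did not need them, but they follow from our moment formulas. A finite signed measure on $(0,1]$ is determined by its moments of orders $0<s<1$. Indeed, the moments are analytic in $\mathrm{Re}\,s>0$, so those of orders $1,2,\dots$ are determined, and the Weierstrass approximation theorem applies. We take $n\ge2$ in this section.

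Let $\sigma$ have distinct nonzero eigenvalues $1/a_j$. The eigenvalues of $\tau$ then lie in $(0,1]$ almost surely. The ratio $(m-k+1)_s/(nm)_s$ is the moment of order $s$ of the beta density
\begin{equation}
b_k(w)=\frac{\Gamma(nm)\,w^{m-k}(1-w)^{nm-m+k-2}}{\Gamma(m-k+1)\,\Gamma(nm-m+k-1)},
\end{equation}
which we set to zero outside $(0,1)$. Consequently
\begin{equation}
\int_0^1\lambda^s a_j^k\,b_k(a_j\lambda)\,d\lambda=\frac{(m-k+1)_s}{(nm)_s}\,a_j^{k-1-s}.
\end{equation}
Since $V_k$ is linear in the replaced column, Eqs.~\eqref{mom1} and \eqref{cramer} show that a uniformly chosen eigenvalue of $\tau$ has density
\begin{equation}
p_\tau(\lambda)=\frac{\sum_{k=1}^nV_k\big[a_j^k\,b_k(a_j\lambda)\big]}{n\prod_{r>l}(a_r-a_l)}.
\end{equation}
This is the density in Eqs.~(16) and (17) of Ref.~\cite{LAK2021}. For pure $\sigma$, Eq.~\eqref{pure} shows in the same way that $\mathcal F$ has density $b_1$, as found in Ref.~\cite{ZS2005}. We do not rederive the hypergeometric form of the density for maximally mixed $\sigma$, which Ref.~\cite{LAK2021} quotes from earlier work.

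The eigenvalues of $\chi$ also lie in $(0,1]$ almost surely. A uniformly chosen one has density
\begin{align}
\nonumber
p_\chi(\mu)&=\frac1n\sum_{j=0}^{n-1}\sum_{l=0}^j\frac{\Gamma(nm_1)\Gamma(nm_2)\,(-\mu)^l}{l!\,(l+v_1)!\,(l+v_2)!\,(j-l)!}\\
\label{pchi}
&\times G^{2,1}_{3,3}\left(\begin{matrix}-j;\ nm_1-l-1,\,nm_2-l-1\\ v_1,v_2;\ 0\end{matrix}\,\bigg|\,\mu\right),
\end{align}
where $G$ is the Meijer G-function. This is Eq.~(34) of Ref.~\cite{LAK2021}. To prove it, it suffices to check that the moments of $np_\chi$ are given by Eq.~\eqref{mom2}, which is done in Appendix~\ref{AppB}.

\section{Summary and outlook}
\label{SecSum}

We have derived the mean root fidelity formulas of Ref.~\cite{LAK2021}, over their full range of parameters, from the Gaussian definition of a random state. Equation~\eqref{trace} splits $\tr M^s$ into $n$ nonnegative terms, and Eq.~\eqref{eigen} says that a random state rescales each of them. Using the second identity once treats a fixed and a random state, and using it twice treats two random states. This also explains why $m_1$ and $m_2$ enter each summand of Eq.~\eqref{mrf2} through separate factors.

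The mean fidelity and the variance of the squared Bures distance~\cite{LK2023} involve $(\tr M^{1/2})^2$ and are not covered here. An equally direct Gaussian decomposition of that quantity would be a natural next step.

\appendix

\section{Binomial form for the maximally mixed state}
\label{AppA}

Iterating $(m-1)_\beta=(m)_\beta-\beta\,(m)_{\beta-1}$ gives
\begin{equation}
(m-k+1)_s=\sum_{r=0}^{k-1}\binom{k-1}{r}(-s)_r\,(m)_{s-r}.
\end{equation}
By Eq.~\eqref{phiI} and the Vandermonde convolution,
\begin{align}
\nonumber
&\sum_{k=r+1}^n\binom{k-1}{r}\phi_k(\mathds 1_n)\\
\nonumber
&\quad=\frac{(1-s)_r}{r!}\sum_{k=r+1}^n\frac{(1-s+r)_{k-1-r}}{(k-1-r)!}\frac{(1+s)_{n-k}}{(n-k)!}\\
&\quad=\frac{(1-s)_r}{r!}\binom{n}{r+1}.
\end{align}
We insert these in Eq.~\eqref{mom1} and use
\begin{equation}
\frac{(-s)_r(1-s)_r}{r!\,(r+1)!}=\frac1s\binom sr\binom s{r+1}.
\end{equation}
With $i=r+1$ and $s=1/2$, Eq.~\eqref{mixed} takes the form
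\begin{equation}
\langle\sqrt{\mathcal F}\,\rangle=\frac{2}{\sqrt n\,(nm)_{1/2}}\sum_{i=1}^n\binom{1/2}{i}\binom{1/2}{i-1}\frac{(m)_{3/2-i}}{(n+1)_{-i}}.
\end{equation}
This is Eq.~(29) of Ref.~\cite{LAK2021}, where it was deduced from known Wishart-Laguerre moments.

\section{Moments of the Meijer G expression}
\label{AppB}

By definition, the G-function in Eq.~\eqref{pchi} is the inverse Mellin transform, along $\mathrm{Re}\,z=1/2$, of
\begin{equation}
g(z)=(1-z)_j\prod_{r=1}^2\frac{\Gamma(v_r+z)}{\Gamma(nm_r-l-1+z)}.
\end{equation}
We have $j\le n-1$ and $nm_r-l-1-v_r\ge(n-1)m_r$. For $n\ge2$, therefore, $g$ is a rational function that is $O(|z|^{-3})$ at infinity. Its poles are at most double and lie at nonpositive integers.

Closing the contour to the right shows that $G$ vanishes for $\mu>1$. For $0<\mu<1$ we close it to the left. The partial fractions $(z+p)^{-1}$ and $(z+p)^{-2}$ of $g$ then contribute $\mu^p$ and $-\mu^p\ln\mu$. Hence $G$ is integrable and $\int_0^1\mu^{z-1}G\,d\mu=g(z)$ for $z>0$.

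We take $z=l+s+1$ and use $(-l-s)_j=(-1)^l(1+s)_l(-s)_{j-l}$. The expression in Eq.~\eqref{pchi} thus satisfies
\begin{align}
\nonumber
n\int_0^1\mu^sp_\chi(\mu)\,d\mu&=\sum_{l=0}^{n-1}\frac{(1+s)_l}{l!}\bigg[\prod_{r=1}^2\frac{(l+v_r+1)_s}{(nm_r)_s}\bigg]\\
&\quad\times\sum_{j=l}^{n-1}\frac{(-s)_{j-l}}{(j-l)!}.
\end{align}
The last sum is the coefficient of $t^{n-1-l}$ in $(1-t)^{s-1}$, namely $(1-s)_{n-1-l}/(n-1-l)!$. Setting $k=n-l$ and using Eq.~\eqref{phiI}, we recover the right side of Eq.~\eqref{mom2}, as required.

\begin{thebibliography}{99}

\bibitem{B1969} D. Bures, Trans. Am. Math. Soc. \textbf{135}, 199 (1969).

\bibitem{U1976} A. Uhlmann, Rep. Math. Phys. \textbf{9}, 273 (1976).

\bibitem{ZS2001} K. \.Zyczkowski and H.-J. Sommers, Induced measures in the space of mixed quantum states, J. Phys. A \textbf{34}, 7111 (2001).

\bibitem{ZS2005} K. \.Zyczkowski and H.-J. Sommers, Average fidelity between random quantum states, Phys. Rev. A \textbf{71}, 032313 (2005).

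\bibitem{LAK2021} A. Laha, A. Aggarwal, and S. Kumar, Random density matrices: Analytical results for mean root fidelity and the mean-square Bures distance, arXiv:2105.02743. Equation numbers refer to the arXiv version.

\bibitem{LK2023} A. Laha and S. Kumar, Random density matrices: Analytical results for mean fidelity and variance of squared Bures distance, arXiv:2211.05587.

\bibitem{F2025} P. J. Forrester, In memoriam: aspects of Santosh Kumar's work on exact results in RMT, arXiv:2505.04943, Sec.~1.2.2.

\bibitem{SMM2006} S. H. Simon, A. L. Moustakas, and L. Marinelli, IEEE Trans. Inf. Theory \textbf{52}, 5336 (2006).

\bibitem{AIK2013} G. Akemann, J. R. Ipsen, and M. Kieburg, Products of rectangular random matrices: Singular values and progressive scattering, Phys. Rev. E \textbf{88}, 052118 (2013).

\bibitem{TV2009} G. H. Tucci and M. V. Vega, A note on functional averages over Gaussian ensembles, arXiv:0910.0575.

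\bibitem{M1995} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. (Oxford University Press, 1995).

\bibitem{FN2026} P. J. Forrester and S. M. Nishigaki, Integrability enabled computations relating to the fixed trace Laguerre ensemble, arXiv:2601.01711, Sec.~3.2.

\bibitem{RKGZ2012} C. Recher, M. Kieburg, T. Guhr, and M. R. Zirnbauer, Supersymmetry approach to Wishart correlation matrices: Exact results, arXiv:1012.1234.

\bibitem{KK2019} M. Kieburg and H. K\"osters, Products of random matrices from polynomial ensembles, arXiv:1601.03724.

\bibitem{FK1994} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones} (Oxford University Press, 1994).

\bibitem{G1963} N. R. Goodman, Ann. Math. Stat. \textbf{34}, 152 (1963); \textbf{34}, 178 (1963).

\end{thebibliography}

\end{document}
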